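# A One-Coupling Proof of the Generalization Bound for Pareto Front Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto front learning (PFL) fits a model of a Pareto front to finitely many Pareto objectives. The main theorem of Zhang et al. (2024a) bounds its generalization error by the largest Voronoi diameter and a Wasserstein distance. Their proof postulates a smooth auxiliary density and invokes an interpolation theorem between total variation and transport. We prove the bound by applying one covariance identity twice. The argument needs no auxiliary density, interpolation theorem or calculus on the front, and it gives an explicit constant. We also recover the Sobolev-norm constant specified in the original proof, and show that no constant depending on the front alone is possible.

## 1 Introduction

In multiobjective optimization, the optimal trade-offs between conflicting objectives form the Pareto front (PF) $\mathcal T\subset\mathbb R^m$. The UMOEA/D algorithm of Zhang et al. (2024a) learns the map from weight angles to $\mathcal T$, and uses the learned model to spread its solutions evenly. The model must therefore be accurate away from its training points. Their Theorem 4.7 bounds the gap $\tilde\epsilon$ between its population and empirical risks:

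$$
\tilde\epsilon\le 2\mathcal H_{m-1}(\mathcal T)AA'LL'\delta_v+2CA^2\sqrt{\mathcal W_1(\mathcal U,\widetilde Y_N)+\delta_v}. \tag{1}
$$

The notation is recalled in Sections 2 and 4.

### 1.1 Challenges for proving the bound

The first term of (1) pays for moving each point of the PF to its nearest training point. The difficulty is in the second term, which pays for the unequal areas of the Voronoi cells.

The original proof (their Appendix D.2) takes a smooth distribution $S_N$ with prescribed cell masses, boundary behavior and sign pattern, without constructing it. It rewrites the imbalance of the cells as a total variation distance and applies a theorem of Chae and Walker (2020). A further transport estimate then leads from $S_N$ back to the sample.

The constant also needs care. The statement of the theorem calls $C$ universal, while its proof obtains $C$ from Sobolev norms of $\mathcal U$ and $S_N$. The latter norm varies with the sample.

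### 1.2 Our contributions

1. We prove (1) for every sample, with an explicit $C$, using one coupling and the Cauchy–Schwarz inequality (Theorem 4.2). Appendix A.1 contains the whole proof.
2. We obtain (1) with $C$ controlled by any first-order Sobolev norm of $S_N$, as in the original proof (Proposition 4.5).
3. We show that (1) is false if $C$ may depend only on $\mathcal T$, and that our constants have the right order on the counterexample (Proposition 5.1).

## 2 PFL preliminaries

Let $m\ge2$ and $\Theta=[0,\frac\pi2]^{m-1}$. The true weight-to-objective map is a bijection $h_*:\Theta\to\mathcal T$, and the model is a map $\tilde h:\Theta\to\mathbb R^m$. Unmarked norms are Euclidean.

The **sample** $Y_N$ consists of arbitrary points $y^{(1)},\dots,y^{(N)}\in\mathcal T$, with repetitions allowed. Its empirical distribution is $\widetilde Y_N$. The **uniform distribution** $\mathcal U$ is the Hausdorff measure $\mathcal H_{m-1}$ on $\mathcal T$, scaled to total mass one. We abbreviate

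$$
W=\mathcal W_1(\mathcal U,\widetilde Y_N)=\min\mathbb E\|X-Y\|_1 .
$$

The minimum is over couplings of $X\sim\mathcal U$ and $Y\sim\widetilde Y_N$, and is attained for compact $\mathcal T$.

Let $\Pi(x)$ be the sample point nearest to $x\in\mathcal T$, with ties broken by index. The **Voronoi cell** of $y\in Y_N$ is $\mathcal B_y=\Pi^{-1}(y)$, and $\delta_v$ is the largest cell diameter. In particular, $\|x-\Pi(x)\|\le\delta_v$.

As in the original proof, the **loss** and the **risks** are

$$
\ell(y)=\big\|(\tilde h-h_*)(h_*^{-1}(y))\big\|^2,\qquad
R=\int\ell\,d\mathcal U,\qquad
\hat R=\frac1N\sum_{i=1}^N\ell(y^{(i)}),
$$

and $\tilde\epsilon=|R-\hat R|$. That proof uses both $\mathcal H_{m-1}(\mathcal B)$ and $\mathcal H_{m-1}(\mathcal B)/\mathcal H_{m-1}(\mathcal T)$ for the mass of a cell. It thus takes the measure in (1) to be normalized so that $\mathcal H_{m-1}(\mathcal T)=1$. We keep this convention; Remark 4.3 covers the unnormalized reading.

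## 3 Related work

Two groups of results bear on our argument. We cite them for credit, and the proofs below assume none of them.

### 3.1 Risk bounds from partitions and transport

The closest work is Zhang et al. (2024a), from which we keep the split at the nearest sample point. Zhang et al. (2024b) pursue the underlying design problem through the fill distance. Splitting a risk over a partition also underlies the robustness bounds of Xu and Mannor (2012).

The integration error of a $K$-Lipschitz function is at most $KW$. This is the easy half of Kantorovich–Rubinstein duality; see Steinerberger (2020). It yields (1) only with a constant that depends on the model, whereas the constant in the original proof does not.

### 3.2 Comparing transport with stronger distances

Bogachev and Shaposhnikov (2015), Bogachev et al. (2016) and Chae and Walker (2020) bound total variation by transport and Sobolev norms. The standard method is to smooth a test function and optimize the smoothing scale. We use a version of it only for Proposition 4.5②.

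Our main proof uses a variance instead. Writing a change of mean as a covariance with a likelihood ratio, and then applying Cauchy–Schwarz, is the device of Hammersley (1950) and Chapman and Robbins (1951). Testing a density against itself is a standard duality trick. Ley et al. (2017) also relate transport distances to the slope of a likelihood ratio. Our contribution is to apply these ideas directly on the finite sample, which makes $S_N$ unnecessary.

## 4 The proposed argument

### 4.1 Cell loads

We measure the imbalance of the cells by comparing the two masses that each cell carries.

**Definition 4.1 (Load and load slope).** For $y\in Y_N$, put

$$
w(y)=\frac{\widetilde Y_N(\{y\})}{\mathcal U(\mathcal B_y)},\qquad
\kappa=\max_{y,y'\in Y_N}\frac{|w(y)-w(y')|}{\|y-y'\|+2\delta_v}.
$$

Each cell contains a neighborhood of its center in the manifold $\mathcal T$. Hence all denominators are positive and $\kappa$ is finite. It does not depend on the model, and it vanishes when the sample points are distinct and their cells have equal areas.

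### 4.2 PFL generalization bound

**Theorem 4.2 (PFL generalization bound).** *Assume the hypotheses of Zhang et al. (2024a, Theorem 4.7):*

1. *(Lipschitz maps). The map $\tilde h-h_*$ is $L$-Lipschitz and $h_*^{-1}$ is $L'$-Lipschitz.*
2. *(Bounded maps). Everywhere, $\|\tilde h-h_*\|\le A$ and $\|h_*^{-1}\|\le A'$, where $A>0$.*
3. *(The front). $\mathcal T$ is a compact, connected, differentiable $(m-1)$-dimensional manifold.*

*Then, for every sample,*

$$
\tilde\epsilon\le 2ALL'\delta_v+2CA^2\sqrt{W+\delta_v}, \tag{2}
$$

*where $C=\frac12\min\{\kappa,\ 2LL'/A\}^{1/2}$. In particular, (1) holds with this $C$.*

The proof is in Appendix A.1.

**Remark 4.3 (The two constants).** The choice $C=\frac12\sqrt\kappa$ serves all models at once. The choice $C=\sqrt{LL'/(2A)}$ serves all samples and all $N$ at once. With the second choice the proof does not use the first term of (2), so (1) then holds for any scaling of $\mathcal H_{m-1}$. With either choice, (2) implies (1) whenever $\mathcal H_{m-1}(\mathcal T)A'\ge1$.

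**Remark 4.4 (Role of the manifold).** Assumption 3 is used only for compactness and to ensure that $\mathcal U$ is defined and charges every cell. The theorem therefore also covers disconnected or nonsmooth fronts with these properties.

### 4.3 The constant in terms of Sobolev norms

Call a Lipschitz function $p:\mathcal T\to[0,\infty)$ **admissible** if

$$
\int_{\mathcal B_y}p\,d\mathcal U=\widetilde Y_N(\{y\})\qquad\text{for all }y\in Y_N .
$$

For every $S_N$ allowed in the original proof, the density $dS_N/d\mathcal U$ is admissible. We need neither the boundary condition nor the sign condition imposed there.

**Proposition 4.5.** *Under the assumptions of Theorem 4.2, let $p$ be admissible.*

*① We have $\kappa\le\operatorname{Lip}(p)$. Hence (2) holds with $C=\frac12\operatorname{Lip}(p)^{1/2}$.*

*② If $\tilde h$ is a diffeomorphism onto its image, as in Zhang et al. (2024a), then (2) also holds with $C=c_{\mathcal T}\|\nabla p\|_{L^1(\mathcal U)}^{1/2}$, where $c_{\mathcal T}$ depends only on $\mathcal T$.*

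The proof is in Appendix A.2. Part ① matches the bounded-gradient condition placed on $S_N$. The original proof does not name the exponent of its Sobolev norm, so we include part ②. It covers every exponent, because the $L^1(\mathcal U)$ norm is the smallest of the $L^r(\mathcal U)$ norms, $1\le r\le\infty$.

## 5 A two-objective test problem

Each constant above depends on the sample or on the model. The problem $f(x)=((1-x)^2,x^2)$, $x\in[0,1]$, shows that this cannot be avoided.

**Proposition 5.1.** *On the PF of this problem, for each integer $k\ge1$, there are a diffeomorphic model satisfying Assumptions 1–3 and a sequence of samples with the following properties. The model has $LL'/A=O(k)$, and any $C$ for which (1) holds along the sequence satisfies $C\ge\sqrt k/28$.*

The proof is in Appendix A.3. Thus no $C$ depending only on $\mathcal T$ works. On this family, the constant of Theorem 4.2 is $O(\sqrt k)$, which is the optimal order.

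## 6 Conclusions and future directions

The PFL generalization bound follows from one covariance identity, applied first to the cell loads and then to the loss. Its constant can be made independent of the model or of the sample, but not of both.

Like the original theorem, our results concern arbitrary samples. We have not determined whether a constant depending only on the front exists for samples that exactly maximize the minimal pairwise distance.

## A Theoretical results

### A.1 Proof of Theorem 4.2

The function $\sqrt\ell$ is $LL'$-Lipschitz with values in $[0,A]$. So $\ell$ is $2ALL'$-Lipschitz with values in $[0,A^2]$.

Let $(X,Y)$ be an optimal coupling of $\mathcal U$ and $\widetilde Y_N$, and put $Z=\Pi(X)$. Then $\mathbb E\|X-Y\|\le W$ and $\|X-Z\|\le\delta_v$. Hence

$$
\tilde\epsilon=|\mathbb E[\ell(Y)-\ell(X)]|\le 2ALL'\delta_v+|\mathbb E[\ell(Y)-\ell(Z)]|. \tag{3}
$$

By the definition of the load, $\mathbb P(Y=y)=w(y)\,\mathbb P(Z=y)$, and so $\mathbb Ew(Z)=1$. Therefore every function $g$ on the sample satisfies

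$$
\mathbb E[g(Y)-g(Z)]=\operatorname{Cov}\big(g(Z),w(Z)\big). \tag{4}
$$

**(The choice $g=w$).** By (4) and the definition of $\kappa$,

$$
\operatorname{Var}w(Z)=\mathbb E[w(Y)-w(Z)]\le\kappa\big(\mathbb E\|Y-Z\|+2\delta_v\big)\le\kappa(W+3\delta_v).
$$

**(The choice $g=\ell$).** Since $|\ell-A^2/2|\le A^2/2$, we have $\operatorname{Var}\ell(Z)\le A^4/4$. By (4) and Cauchy–Schwarz,

$$
|\mathbb E[\ell(Y)-\ell(Z)]|\le\frac{A^2}{2}\sqrt{\kappa(W+3\delta_v)}\le A^2\sqrt{\kappa(W+\delta_v)}.
$$

With (3), this is (2) for $C=\frac12\sqrt\kappa$.

For the other value of $C$, multiply the bounds $\tilde\epsilon\le A^2$ and $\tilde\epsilon\le 2ALL'\,\mathbb E\|X-Y\|$. This gives $\tilde\epsilon\le A^2\sqrt{(2LL'/A)\,W}$.

Finally, (2) implies (1), because $\mathcal H_{m-1}(\mathcal T)=1$ and $A'\ge\max_{\theta\in\Theta}\|\theta\|>1$. ∎

### A.2 Proof of Proposition 4.5

**(Part ①).** The load $w(y)$ is the $\mathcal U$-average of $p$ over $\mathcal B_y$. For $x\in\mathcal B_y$ and $x'\in\mathcal B_{y'}$,

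$$
|p(x)-p(x')|\le\operatorname{Lip}(p)\,\big(\|y-y'\|+2\delta_v\big).
$$

Averaging over $x$ and $x'$ gives $\kappa\le\operatorname{Lip}(p)$.

**(Part ②).** Put $q=p-1$ and $d=m-1$, and keep $X,Y,Z$ from Appendix A.1. Since $\int q\,d\mathcal U=0$ and $0\le\ell\le A^2$,

$$
|\mathbb E[\ell(Y)-\ell(Z)]|=\Big|\int(\ell\circ\Pi)\,q\,d\mathcal U\Big|\le A^2\int q_+\,d\mathcal U. \tag{5}
$$

The map $\tilde h$ is $C^1$ on a compact box, hence Lipschitz. By Assumption 1, $h_*$ is then bi-Lipschitz. We may therefore fix, once for $\mathcal T$, a bi-Lipschitz identification with $Q=[0,1]^d$. It changes distances and gradient lengths by bounded factors, and makes $\mathcal U$ comparable to Lebesgue measure. Below, $\lesssim$ hides constants depending only on these factors and on $d$.

Extend $q$ to $\mathbb R^d$ so that it is even and $2$-periodic in each coordinate. For $t>0$, let $\xi$ be uniform on $[0,t]^d$, and set

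$$
\varphi(x)=\mathbb P\big(q(x+\xi)>0\big).
$$

At most a fraction $\|x-x'\|_1/t$ of the cube $x+[0,t]^d$ lies outside $x'+[0,t]^d$. Thus $\operatorname{Lip}(\varphi)\lesssim1/t$.

All real $a,b$ satisfy $a_+\le a\mathbf 1_{\{b>0\}}+|a-b|$. Taking $a=q(x)$ and $b=q(x+\xi)$ and averaging, we get

$$
\int q_+\,d\mathcal U\le\int q\varphi\,d\mathcal U+\mathbb E\int|q(x+\xi)-q(x)|\,d\mathcal U(x).
$$

By admissibility, the first term on the right equals

$$
\int(\varphi-\varphi\circ\Pi)\,p\,d\mathcal U+\mathbb E[\varphi(Y)-\varphi(X)]\lesssim\frac{\delta_v+W}{t}.
$$

For the second term, integrate $\nabla q$ along segments. Every translate of $Q$ lies in one period box, so

$$
\int_Q|q(x+\xi)-q(x)|\,dx\le 2^d\|\xi\|\int_Q\|\nabla q\|\,dx\lesssim t\,\|\nabla p\|_{L^1(\mathcal U)}.
$$

Taking the infimum over $t>0$ gives

$$
\int q_+\,d\mathcal U\lesssim\sqrt{\|\nabla p\|_{L^1(\mathcal U)}\,(W+\delta_v)}.
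$$

Substituting into (5) and then (3) proves the claim. ∎

### A.3 Proof of Proposition 5.1

**(The front).** With ideal point $0$ and weight $(\cos^2\theta,\sin^2\theta)$, the modified Tchebycheff problem minimizes

$$
\max\Big\{\frac{(1-x)^2}{\cos^2\theta},\ \frac{x^2}{\sin^2\theta}\Big\}.
$$

Its solution, extended continuously to the endpoints, is $x(\theta)=\sin\theta/(\sin\theta+\cos\theta)$, which has $x'(\theta)\in[\frac12,1]$. Thus $h_*=f\circ x$ is smooth. Its inverse is Lipschitz because $f_2-f_1=2x-1$.

The front is a regular arc of length at most $2$. Let $s\in[0,1]$ be normalized arc length. It is a smooth function of $\theta$, and $d\mathcal U=ds$.

**(The model).** Put $\sigma=\sin(2\pi ks)$ and

$$
\tilde h=h_*+\frac{1+\sigma}{2}\cdot\frac{(1,1)}{\sqrt2}.
$$

We may take $A=1$ and $L=O(k)$, and the loss is $\ell=(1+\sigma)^2/4$. Since $\tilde h_2-\tilde h_1=2x(\theta)-1$ has positive derivative, $\tilde h$ is a diffeomorphism onto its image.

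**(The samples).** For $N$ a multiple of $k$, take the $(i-\frac12)/N$ quantiles, $1\le i\le N$, of the density $1+\sigma/2$. Each of the $k$ periods of $\sigma$ has mass $1/k$ under both $\mathcal U$ and $\widetilde Y_N$. Each is an arc of $\ell_1$-diameter at most $2\sqrt2/k$. Coupling within periods gives $W\le3/k$.

Fix $k$ and let $N\to\infty$. The density is at least $\frac12$, so $\delta_v\to0$. Also $\widetilde Y_N$ converges weakly to $(1+\sigma/2)\,ds$, so

$$
\tilde\epsilon\to\int_0^1\frac{(1+\sigma)^2}{4}\cdot\frac\sigma2\,ds=\frac18 .
$$

The first term of (1) tends to zero under any scaling of $\mathcal H_{m-1}$. Hence (1) forces $\frac18\le2C\sqrt{3/k}$, and so $C\ge\sqrt k/(16\sqrt3)\ge\sqrt k/28$. ∎
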